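\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sparse or Unstable: Finite Support and Ties in\\ Gaussian Stackelberg Games with Continuous Actions}
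\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Strong Stackelberg Equilibrium (SSE) when the players may have a continuum of actions and the leader may commit to any probability measure. The action spaces are finite disjoint unions of boxes of any dimension. The utilities are Gaussian fields whose covariance is a product of two stationary kernels satisfying a spectral condition, which the squared-exponential and rational quadratic kernels meet. We prove that, with probability one, \emph{every} mixed strategy has only finitely many best responses, and that the largest such number has finite moments of all orders. In particular, all Nash equilibria are finitely supported. If the correlation between the two utilities is not $\pm1$, the SSE is almost surely unique and finitely supported, and it is either stable with at most $d+1$ atoms, where $d$ is the dimension of the follower's action space, or unstable. For finite action sets we recover the pure-or-unstable dichotomy of Bulinski, White and Nguyen. Unlike that dichotomy, finite support has no distribution-free version: for every random smooth perturbation there is a smooth game on the square whose optimal commitment, after perturbation, has full support with probability as close to one as we please.
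\end{abstract}

\section{Introduction}

In a Stackelberg game the leader announces a strategy, possibly randomized, and the follower replies to it. The usual solution concept, the Strong Stackelberg Equilibrium (SSE), resolves the follower's ties in the leader's favour \cite{CS,SZ}. For finite games we know what this convention does to a typical instance. Von Stengel and Zamir \cite{SZ} showed that it generically has no effect on the leader's value. Bulinski, White and Nguyen \cite{BWN} showed that it does matter for the recommended strategy. In almost every finite game the optimal commitment is either pure and stable, or mixed and \emph{unstable}, meaning that the follower has another best response which hurts the leader.

Positions, times and prices are continuous, and one would like to know what a typical optimal commitment looks like when the actions are of this kind. The proof in \cite{BWN} runs through a finite list of candidate commitments. Other genericity arguments compare a number of equations with a number of unknowns. Neither method applies here, because a leader who randomizes over a continuum has infinitely many parameters with which to make the follower indifferent. It is not even clear that the optimal commitment can be described by finitely many numbers.

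The difficulty is an old one, and it is already present in zero-sum games. Finitely supported equilibria exist for polynomial and other finite-rank utilities \cite{DKS,SOP}, and for bell-shaped kernels on the square \cite{Karlin}. On the other hand, very regular utilities can force infinite support \cite{GG}. Recent convergence guarantees for particle methods take finite support as a hypothesis \cite{WC}. We settle the question for a standard random model of a continuous game, in which the utilities are Gaussian fields with a product covariance (see \cite{PBH} for Gaussian process models of games). These utilities have infinite rank on a continuum, and they come arbitrarily close to any given smooth game with positive probability.

\medskip\noindent\textbf{Main results.}
Throughout, action spaces are finite disjoint unions of boxes. The kernels are stationary, with a spectral density that is bounded below on some open set and has a stretched-exponential moment. Our first result (Theorem~\ref{thm:finite}) says that the leader's infinitely many parameters can only ever produce boundedly many ties. The supremum, over \emph{all} mixed strategies, of the number of best responses is almost surely finite, and it has moments of every order.

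Our second result (Theorem~\ref{thm:dichotomy}) describes the SSE when the correlation between the utilities is not $\pm1$. Almost surely it is unique and finitely supported. Its number of atoms $r$ and its number of best responses $k$ satisfy
\[
\frac{r}{d_F+1}\le k\le r\,(d_L+1),
\]
where $d_L$ and $d_F$ are the dimensions of the two action spaces. Every best response but one is strictly worse for the leader. Thus a commitment that uses more than $d_F+1$ actions is unstable, and this threshold is sharp.

Our third result (Theorem~\ref{thm:counter}) explains why a probability model has to be specified. For finite games, all distributions with a positive density have the same null sets. For smooth games on the square, no random smooth perturbation restores finite support for every underlying game.

\medskip\noindent\textbf{Applications.}
Theorem~\ref{thm:finite} does not refer to a solution concept. It therefore also bounds the supports of all Nash equilibria of these games, with any number of players, and of all optimal strategies in the zero-sum case. We also show that the satisfaction conjecture of \cite{WNN}, which \cite{BWN} proves for almost every finite game with a stable SSE, can fail at a stable SSE once the follower's action is continuous.

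\medskip\noindent\textbf{Earlier work and methods.}
Random finite Stackelberg games are studied in \cite{KCBK}. When the leader has finitely many parameters, the generic bound on the number of follower optima goes back to Mirrlees \cite{Mirrlees}. The principle that degenerate follower optima are generically avoided at a leader's optimum is developed, in low dimensions, in \cite{DGJ,JS}. We prove the form of it that we need in Section~\ref{sec:dichotomy}, after finite support has been established.

For a \emph{single} smooth nondegenerate Gaussian field, Gass and Stecconi \cite{GS} and Ancona and Letendre \cite{AL} proved that the number of critical points has finite moments. We borrow their use of Kergin interpolation. Our problem is to control an infinite-dimensional family of fields at once. For this we use polynomial approximation and volumes of tubes, in the tradition of Vitushkin and Yomdin \cite{YC}; see also \cite{BL}, and \cite{LRT} for Sard theorems on thin infinite-dimensional sets. The main new step is a comparison of two rates. The probability of approximately having $N$ ties near a given point can be made smaller than any fixed power of $N^{-N}$. Because the covariance is a product, $e^N$ mixed strategies represent all the others to the accuracy that this requires.

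\section{Background and statement of new results}

\subsection{Basic setup: commitments on continuous action spaces}

A \emph{box} is a product of compact intervals, some of which may be single points. An \emph{action space} is a nonempty finite union of pairwise disjoint boxes. Finite sets and cubes are examples. Its \emph{open faces} are the relative interiors of the faces of its boxes, including the vertices and the boxes themselves.

Let $S_L\subset\bR^n$ and $S_F\subset\bR^m$ be the action spaces of the leader and the follower, and let $d_L$ and $d_F$ be the largest dimensions of their boxes. The set $\Delta(S_L)$ of Borel probability measures on $S_L$ is compact and metrizable in the weak topology. For continuous utilities $u_L,u_F$ we write $u(\sigma,y)=\int u(s,y)\,d\sigma(s)$ and
\[
BR(\sigma)=\argmax_{y\in S_F}u_F(\sigma,y),\qquad \cG=\{(\sigma,y):y\in BR(\sigma)\}.
\]
The set $\cG$ is compact. Mixed best responses are the measures on $BR(\sigma)$, so we only need pure ones.

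\begin{mydef}[\cite{SZ,BWN}]
The \textbf{highest} and \textbf{lowest leader payoffs} are
\[
\cH(u_L,u_F)=\sup_{(\sigma,y)\in\cG}u_L(\sigma,y),\qquad
\cL(u_L,u_F)=\sup_{\sigma}\min_{y\in BR(\sigma)}u_L(\sigma,y).
\]
An \textbf{SSE} is a pair $(\sigma,y_0)\in\cG$ attaining $\cH$, and $\sigma$ is then an \textbf{optimal commitment}. The SSE is \textbf{unstable} if $u_L(\sigma,y)<u_L(\sigma,y_0)$ for some $y\in BR(\sigma)$, and \textbf{stable} otherwise.
\end{mydef}

\subsection{Background: generic finite games and Gaussian games}

Our starting point is the following result.

\begin{thm}[Theorem 2.6 of \cite{BWN}]\label{thm:BWN}
Let $S_L$ and $S_F$ be finite. Outside a Lebesgue null set of pairs $(u_L,u_F)$ there is exactly one optimal commitment, and it is stable if and only if it is pure.
\end{thm}

There is no Lebesgue measure on a space of functions, so we use Gaussian measures.

\begin{mydef}
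A kernel $K(h)=\int e^{i\omega\cdot h}\,d\nu(\omega)$, with $\nu$ a symmetric probability measure, is \textbf{admissible} if
\begin{enumerate}
\item $\nu$ has a density that is bounded below by a positive constant on some open set, and
\item $\int\exp(|\omega|^\gamma)\,d\nu(\omega)<\infty$ for some $\gamma>0$.
\end{enumerate}
Let $K_L,K_F$ be admissible kernels on $\bR^n,\bR^m$, and let $u^1,u^2$ be independent centred Gaussian fields on $\bR^n\times\bR^m$ with covariance $K_L(s-s')K_F(y-y')$. The \textbf{Gaussian game} with correlation $\rho\in[-1,1]$ has utilities
\[
u_F=u^1,\qquad u_L=\rho\,u^1+\sqrt{1-\rho^2}\,u^2 .
\]
\end{mydef}

The squared-exponential kernel $\exp(-|h|^2/\ell^2)$, the rational quadratic kernel $(1+|h|^2/\ell^2)^{-\alpha}$ and products of sinc kernels are admissible. The fields are almost surely $C^\infty$, but they need not be analytic. The case $\rho=-1$ is zero-sum.

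If $T$ is a nonzero compactly supported distribution on $\bR^n\times\bR^m$, then $\Var(Tu^1)=\int|\widehat T|^2\,d(\nu_L\otimes\nu_F)>0$, because $\widehat T$ is analytic and not identically zero. For $|\rho|<1$ this has two consequences.
\begin{itemize}
\item[(N)] Finitely many variables of the form $T_Lu_L+T_Fu_F$ form a nondegenerate Gaussian vector whenever the pairs of distributions $(T_L,T_F)$ are linearly independent.
\item[(S)] On any cube, every $C^2$-neighbourhood of a pair of smooth utilities has positive probability. Indeed, the support of a centred Gaussian measure is the common kernel of the functionals of variance zero \cite{Bogachev}.
\end{itemize}

\subsection{Finiteness and stability properties of Gaussian games}

To avoid discussing measurability, tail bounds are stated for outer probability.

\begin{thm}\label{thm:finite}
In a Gaussian game let
\[
B=\sup_{\sigma\in\Delta(S_L)}|BR(\sigma)|.
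\]
Then $\bP(B>t)=O(t^{-A})$ as $t\to\infty$, for every $A>0$. In particular, $B$ is almost surely finite and has finite moments of all orders.
\end{thm}

The order of the quantifiers is the point. A fixed $\sigma$ almost surely has a single best response. The leader, however, chooses $\sigma$ after seeing $u_F$, and may create ties on purpose.

\begin{thm}\label{thm:dichotomy}
In a Gaussian game with $|\rho|<1$, the following hold almost surely. We have $\cH=\cL$. There is exactly one SSE $(\sigma,y_0)$, and $\sigma$ is finitely supported. Its number of atoms $r$ and the number $k=|BR(\sigma)|$ satisfy
\begin{equation}\label{eq:counts}
r\le k\,(d_F+1),\qquad k\le r\,(d_L+1).
\end{equation}
Exactly one of the following occurs:
\begin{enumerate}
\item $k=1$, the SSE is stable, and $r\le d_F+1$;
\item $k\ge2$, the SSE is unstable, and each of the $k-1$ other best responses gives the leader strictly less than $y_0$.
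\end{enumerate}
\end{thm}

By Theorem~\ref{thm:finite} and \eqref{eq:counts}, the number of atoms also has finite moments of all orders. If $S_F$ is finite, the optimal commitment is pure or unstable, whatever the dimension of $S_L$. If both action spaces are finite, then $r=k$, and by (N) the law of the payoff matrices is equivalent to Lebesgue measure. This is Theorem~\ref{thm:BWN}.

\subsection{The role of the probability model}

The almost sure statements above pass to any law that is absolutely continuous with respect to that of a Gaussian game. For example, one may add any deterministic game from the Cameron--Martin space, which is $C^2$-dense when $|\rho|<1$. One cannot add an arbitrary smooth game, and no other choice of smooth noise would allow it.

\begin{thm}\label{thm:counter}
Let $S_L=S_F=[-1,1]$, let $(e_L,e_F)$ be any random element of $C^\infty([-1,1]^2)^2$, and let $\varepsilon>0$. There is a smooth function $b$ such that the following holds with probability at least $1-\varepsilon$. For every $t\ge1$, the game $(e_L-tb,\ e_F+tb)$ has a unique optimal commitment. This commitment is atomless, its support is $[-1,1]$, and every action of the follower is a best response to it.
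\end{thm}

Thus finite support is not \emph{prevalent} among smooth games in the sense of \cite{HSY}, which is the usual substitute for ``Lebesgue almost all''. Moreover, take $(e_L,e_F)$ to be a Gaussian game with $|\rho|<1$, and $t$ to be an independent standard normal variable. We obtain smooth centred Gaussian utilities that satisfy (N) and (S), but for which finiteness fails with positive probability. So Theorems~\ref{thm:finite} and~\ref{thm:dichotomy} need some assumption on the covariance beyond smoothness and nondegeneracy.

\section{Applications to Nash equilibria and satisfaction games}

\begin{corol}
Consider a game with action spaces $S_1,\dots,S_p$. Suppose that each utility is a centred Gaussian field with covariance $\prod_jK_j(s_j-s_j')$, where the $K_j$ are admissible. The dependence between different players' utilities is arbitrary. Then almost surely every Nash equilibrium is finitely supported, and the largest support size over all equilibria has finite moments of all orders. The same holds for the optimal strategies of a zero-sum Gaussian game.
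\end{corol}

\begin{proof}
Products of action spaces are action spaces, and products of admissible kernels in separate variables are admissible. Apply Theorem~\ref{thm:finite} with player $i$ as the follower and all the other players together as the leader. An equilibrium strategy is concentrated on best responses. In a zero-sum game, the minimax theorem makes every optimal strategy part of an equilibrium.
\end{proof}

For a threshold $U$, the \emph{satisfaction game} replaces $u_F$ by $\widetilde u_F=\mathbf 1\{u_F\ge U\}$. It was conjectured in \cite{WNN} that $\cH(u_L,u_F)\le\cH(u_L,\widetilde u_F)$. In \cite{BWN} this is disproved in general, and proved for almost all finite games with a stable SSE. The positive part depends on the follower's action set being finite.

\begin{prop}
Consider a Gaussian game with $|\rho|<1$.
\begin{enumerate}
\item If $S_F$ is finite, then almost surely stability of the SSE implies $\cH(u_L,u_F)\le\cH(u_L,\widetilde u_F)$ for every $U$.
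\item If $S_L=S_F=[-1,1]$ and $U=-0.3$, then with positive probability the SSE is stable and $\cH(u_L,u_F)>\cH(u_L,\widetilde u_F)$.
\end{enumerate}
\end{prop}

\begin{proof}
In the first case a stable SSE is pure, by Theorem~\ref{thm:dichotomy}. As observed in \cite{WNN,BWN}, a best response to a pure action remains one after thresholding.

For the second case, suppose that $(u_L,u_F)$ is within $\varepsilon$ of $(s^2-y^2,\,-(y-s)^2)$ in $C^2$, with $\varepsilon$ small. This has positive probability by (S). The follower's utility is strictly concave in $y$, so the SSE is stable. Committing to $\pm1$ with equal probabilities shows that $\cH(u_L,u_F)\ge1-o(1)$ as $\varepsilon\to0$.

The follower is satisfied when $|s-y|\le0.5$, and is not satisfied when $|s-y|>0.6$. Against any $\sigma$, one of the actions $\pm\frac12$ is therefore satisfactory with probability at least $\frac12$. So every best response $y$ in the satisfaction game has $\sigma\{s:|s-y|\le0.6\}\ge\frac12$, and
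\[
u_L(\sigma,y)\le\tfrac12+\tfrac12(|y|+0.6)^2-y^2+\varepsilon\le0.86+\varepsilon.\qedhere
\]
\end{proof}

\section{Some examples illustrating Theorem~\ref{thm:dichotomy}}

In this section $|\rho|<1$.

\begin{eg}[Stable randomization]
Let $S_F=[-1,1]^d$ with $d\ge1$, and suppose that $S_L$ has at least $d+1$ points. Choose a smooth map $\phi$ from $\bR^n$ into a regular simplex inscribed in the unit sphere of $\bR^d$, such that $\phi(S_L)$ contains every vertex. Put
\[
u_F(s,y)=-|y-\phi(s)|^2,\qquad u_L(s,y)=|\phi(s)|^2-|y|^2 .
\]
The follower plays the mean of $\phi$, and the leader receives the variance of $\phi$. This is at most $1$, with equality exactly when $\phi$ is uniformly distributed on the vertices.

In a $C^2$-close game the best response is still unique, and it is close to the mean. An optimal commitment must then give $\phi$ positive mass near each vertex. By (S) and Theorem~\ref{thm:dichotomy}, the SSE is stable with exactly $d_F+1$ atoms with positive probability. So the threshold $d_F+1$ cannot be lowered.
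\end{eg}

\begin{eg}[Arbitrarily many atoms and ties]\label{eg:many}
Let $S_L=S_F=[-1,1]$. Let $p_j$ be the Chebyshev polynomials, defined by $p_j(\cos\theta)=\cos j\theta$, and let $\pi_0$ be the law of $\cos\theta$ for uniform $\theta$. Put $b(s,y)=\sum_{j\ge1}2^{-j}p_j(s)p_j(y)$. The function $b(\sigma,\cdot)$ has $\pi_0$-mean zero, and it vanishes identically only for $\sigma=\pi_0$. Hence $\pi_0$ is the only $\sigma$ with $\max_yb(\sigma,y)\le0$.

In a game uniformly within $\varepsilon$ of $(-b,b)$, committing to $\pi_0$ earns at least $-\varepsilon$. An optimal commitment therefore has $\max_yb(\sigma,y)\le4\varepsilon$, and it tends weakly to $\pi_0$ as $\varepsilon\to0$. The measures supported on at most $j$ points form a closed set that does not contain $\pi_0$. So (S) gives $\bP(r>j)>0$ for every $j$. By \eqref{eq:counts}, the unstable case has positive probability, and the bound $B$ in Theorem~\ref{thm:finite} cannot be replaced by a constant.
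\end{eg}

\section{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}

We prove a more general statement, which will also apply to the leader's Lagrange multipliers. The $C^j$ norm of a function is the largest absolute value of a partial derivative of order at most $j$ of any of its components.

Let $u=(u^1,u^2)$, and let $Q\subset\bR^n$ be a cube containing $S_L$ in its interior. For a continuous linear functional $T$ on $C^2(Q;\bR^2)$, put
\[
u_T(y)=T\big(u(\cdot,y)\big),\qquad v(T)^2=\Var u_T(y).
\]
The function $u_T$ is smooth. The number $v(T)$ does not depend on $y$, and it is positive for $T\ne0$ by the Fourier argument preceding (N). For $R\ge1$ let
\[
\cT_R=\{T:\|T\|\le R,\ v(T)\ge1/R\}.
\]

\begin{prop}\label{prop:core}
Let $B_R=\sup_{T\in\cT_R}|\argmax_{S_F}u_T|$. Then $\bP(B_R>t)=O(t^{-A})$ for every $A$. In particular, almost surely $u_T$ has finitely many maximizers on $S_F$ for all $T\neq0$ simultaneously.
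\end{prop}

Theorem~\ref{thm:finite} follows by taking $T(\phi^1,\phi^2)=\int\phi^1d\sigma$. Then $\|T\|\le1$, and $v(T)$ is a positive continuous function on the compact set $\Delta(S_L)$. So all these functionals lie in one $\cT_R$.

Let $N\ge2$. Let $\cP$ be the space of real polynomials on $\bR^m$ of degree at most $2N-1$. We identify it with $\bR^d$ through the coefficients, where $d\le(2N)^m$. Let $j_y\phi\in\cP$ be the Taylor polynomial of $h\mapsto\phi(y+h)$ at $0$. Call critical points of a function \emph{tied} if the function has the same value at all of them, and define the cone
\[
\Sigma=\{g\in\cP:\ g\text{ has $N$ distinct tied critical points in }\bR^m\}.
\]
Constants $C,C_1,C_2,\dots$ may depend on the kernels, the cubes and $R$. They do not depend on $N$, or on the exponents $A$ and $D$.

\begin{lemma}\label{lem:kergin}
Let $z_1,\dots,z_N$ be distinct points of a cube with centre $y$ and side at most $\delta\le1$, and let $\phi$ be smooth on this cube. Some $g\in\cP$ has the same value and gradient at $z_i-y$ as $\phi$ has at $z_i$, for every $i$, and satisfies
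\[
|g-j_y\phi|\le C^N\delta\,\|\phi\|_{C^{2N}} .
\]
\end{lemma}

\begin{proof}
Take $y=0$, and let $x_0,\dots,x_{2N-1}$ list each $z_i$ twice. We use the Kergin interpolant \cite{Kergin,MM}
\[
g(h)=\sum_{j=0}^{2N-1}\int D^j\phi\Big(x_0+\sum_{i=1}^jt_i(x_i-x_0)\Big)[h-x_0,\dots,h-x_{j-1}]\,dt,
\]
where the $j$th integral is over $\{t\in\bR_+^j:\sum t_i\le1\}$. By the cited papers it matches the value of $\phi$ at every node, and the gradient at every repeated node. When all the nodes are $0$, the formula gives $j_0\phi$.

The $j$th integrand is a sum of $m^j$ terms, each a partial derivative times $j$ linear factors. Moving the nodes to $0$ changes the derivative by at most $m\delta\|\phi\|_{C^{2N}}$. The coefficient vector of the product of the factors has $\ell^1$ norm at most $2^j$, and it changes by at most $(1+\delta)^j-1\le2^j\delta$. Summing gives the estimate.
\end{proof}

\begin{lemma}\label{lem:sigma}
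The set $\Sigma$ is semialgebraic, of dimension at most $d-(N-1)$. Its intersection with an affine subspace of dimension $i\ge N-1$ has at most $b_N^i$ connected components, where $b_N=(2N^2)^{2m+2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kergin}, a polynomial in $\cP$ can have arbitrary values and gradients at $N$ distinct points. Having tied critical points at given $z_1,\dots,z_N$ therefore imposes $Nm+N-1$ independent linear conditions. The points have $Nm$ degrees of freedom, which gives the dimension bound.

The points are distinct exactly when $\tau\prod_{a<a'}|z_a-z_{a'}|^2=1$ for some $\tau\in\bR$. So the intersection of $\Sigma$ with an $i$-dimensional affine subspace is a projection of a real algebraic set in $i+Nm+1\le(2m+2)i$ variables, defined by equations of degree at most $N^2$. By Milnor's theorem \cite{Milnor}, an algebraic subset of $\bR^p$ defined by equations of degree at most $e$ has at most $e(2e-1)^{p-1}$ components. Projection does not increase the number of components.
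\end{proof}

The dimension $d$ is much larger than the codimension $N-1$, so we cannot afford a tube estimate that loses a factor exponential in $d$. We avoid this loss by using a simplex, which has few faces of low dimension.

\begin{lemma}\label{lem:tube}
Let $Z\subset\bR^d$ be semialgebraic of dimension at most $d-c$, where $c\ge1$. Suppose that it meets every affine subspace of dimension $i\ge c$ in at most $b^i$ components. If $\xi$ is a standard Gaussian vector and $8bd^3\varepsilon\le\frac12$, then
\[
\bP\big(\dist(\xi,Z)<\varepsilon\big)\le2(8bd^3\varepsilon)^c .
\]
\end{lemma}

\begin{proof}
Take a regular simplex centred at $0$ with inradius $\varepsilon$, and hence circumradius $d\varepsilon$. If $\dist(\xi,Z)<\varepsilon$, its translate by $\xi$ meets $Z$. Let $F$ be a face of least dimension $i$ such that $\xi+F$ meets $Z$, allowing the simplex itself as a face. For $i<c$ the set $Z-F$ has dimension less than $d$, so almost surely $i\ge c$. By minimality, $Z$ misses the relative boundary of $\xi+F$. Hence $\xi+F$ contains an entire component of $Z\cap(\xi+\operatorname{aff}F)$.

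We bound the probability of this last event for a fixed $F$. Condition on the component of $\xi$ orthogonal to the directions of $F$. This fixes the affine space $\xi+\operatorname{aff}F$. Choose one point in each component of its intersection with $Z$; there are at most $b^i$ of them. The remaining $i$ coordinates of $\xi$ have density at most $1$. So each chosen point lies in $\xi+F$ with probability at most $\operatorname{vol}_i(F)\le(2d\varepsilon)^i$.

There are $\binom{d+1}{i+1}\le(2d)^{2i}$ faces of dimension $i\ge1$. The total probability is therefore at most $\sum_{i\ge c}(8bd^3\varepsilon)^i$.
\end{proof}

Fix a cube $Q^+$ containing $Q$ in its interior.

\begin{lemma}\label{lem:net}
Let $D\ge1$ be an integer and $q=n(2D+5)$. For all large $N$ there is a set $\cN\subset\cT_R$ with $|\cN|\le e^N$ such that every $T\in\cT_R$ has a $T'\in\cN$ satisfying
\[
|(T-T')\phi|\le N^{-D}\|\phi\|_{C^q(Q^+)}\qquad\text{for all smooth }\phi:Q^+\to\bR^2 .
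\]
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function equal to $1$ near $Q$ and supported in the interior of $Q^+$. Expand $\chi\phi=\sum_{j\ge1}\phi_je_j$ in the real trigonometric basis of $\bR^2$-valued functions on $Q^+$, ordered by increasing frequency. Then
\[
|\phi_j|\le c_q\,j^{-q/n}\|\phi\|_{C^q(Q^+)},\qquad |Te_j|\le Cj^2,
\]
where $c_q$ does not depend on $j$ or $\phi$. Sort the functionals into classes according to the numbers $Te_j$, $j\le\sqrt N$, rounded down to multiples of $N^{-D-1}$. For large $N$ there are at most $(CN^{D+2})^{\sqrt N}\le e^N$ classes. Let $\cN$ contain one member of each. If $T$ and $T'$ lie in the same class, then
\[
|(T-T')\phi|\le c_q\Big(N^{-D-1/2}+2C\sum_{j>\sqrt N}j^{-2D-3}\Big)\|\phi\|_{C^q(Q^+)} ,
\]
which is at most $N^{-D}\|\phi\|_{C^q(Q^+)}$ for large $N$.
\end{proof}

Let $\Gamma$ be the covariance matrix of the vector $j_yu^1(s,\cdot)\in\bR^d$. By stationarity it does not depend on $(s,y)$.

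\begin{lemma}\label{lem:growth}
The matrix $\Gamma$ is invertible, and $\|\Gamma^{-1/2}\|\le N^{CN}$. For every cube $Q'\subset\bR^m$, we have $\bE\|u\|_{C^{2N+2}(Q\times Q')}\le N^{CN}$.
\end{lemma}

\begin{proof}
For $a\in\bR^d$ we have $a^\top\Gamma a=\int|P|^2d\nu_F$, where $P(\omega)=\sum_\alpha a_\alpha(i\omega)^\alpha/\alpha!$. Take a cube on which the density of $\nu_F$ is bounded below. Its orthonormal Legendre polynomials of degree less than $2N$ have coefficients bounded by $C^N$. Expanding $P$ in them gives
\[
\int|P|^2d\nu_F\ge C^{-N}\sum_\alpha|a_\alpha/\alpha!|^2\ge C^{-N}\big((2N)!\big)^{-2}|a|^2 .
\]
This proves the first claim.

The inequality $|\omega|^j\le(j/\gamma)^{j/\gamma}\exp(|\omega|^\gamma)$ bounds the moments of both spectral measures. Hence each partial derivative of $u^1$ or $u^2$ of order at most $2N+2+n+m$ has variance at most $N^{CN}$. There are polynomially many such derivatives. The second claim now follows from the Sobolev embedding $H^{n+m}(Q\times Q')\subset C^0(Q\times Q')$.
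\end{proof}

We will also use Gaussian concentration \cite{Bogachev}, in the following form. A centred Gaussian vector $X$ in a separable Banach space satisfies
\begin{equation}\label{eq:conc}
\bP\big(\|X\|>t\,\bE\|X\|\big)\le e^{-(t-1)^2/\pi}\qquad(t\ge1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The maximizers in an open face of $S_F$ are tied critical points of the restriction of $u_T$ to the affine hull of that face. There are finitely many faces, and each vertex contributes at most one maximizer. The restriction of an admissible kernel to a coordinate subspace is admissible. It is therefore enough to fix a cube $Q'\subset\bR^m$ and bound $B'$, the supremum over $T\in\cT_R$ of the size of a set of tied critical points of $u_T$ in $Q'$.

Put $W=\Gamma^{-1/2}$, and let $U_y(s)=W\,j_yu(s,\cdot)$, with $W$ applied to each of the two components of $u$. We view $U_y$ as a list of $d$ functions of $s$ with values in $\bR^2$. \emph{Because the covariance is a product, for fixed $y$ these $d$ functions are independent copies of $u(\cdot,y)$.} Applying $T$ to each of them gives
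\[
TU_y=W\,j_yu_T\ \sim\ \mathrm{Normal}\big(0,\,v(T)^2\,\Id_d\big).
\]

\emph{Step 1: discretizing the follower's actions.} By Lemma~\ref{lem:growth} and \eqref{eq:conc}, outside an event of probability $e^{-(N-1)^2/\pi}$ we have $\|u_T\|_{C^{2N}(Q')}\le N^{CN}$ for all $T\in\cT_R$. Divide $Q'$ into at most $N^{C_2N}$ cubical cells of side at most $\delta=N^{-C_1N}$.

Suppose that the cell with centre $y$ contains $N$ tied critical points of some $u_T$. Then the polynomial $g$ of Lemma~\ref{lem:kergin} lies in $\Sigma$. If $C_1$ is large enough, it follows that
\begin{equation}\label{eq:near}
\dist(TU_y,W\Sigma)\le\|W\|\,C^N\delta\,N^{CN}\le N^{-N}.
\end{equation}
The constants $C_1$ and $C_2\ge1$ are now fixed.

\emph{Step 2: discretizing the functionals.} Let $D$ be a large integer, and take $q$ and $\cN$ from Lemma~\ref{lem:net}. By \eqref{eq:conc}, outside an event of probability $dN^{C_2N}e^{-c_DN^2}$, all $d$ entries of $U_y$ have $C^q(Q^+)$ norm at most $N$, at every centre $y$. Here $c_D>0$ does not depend on $N$. For large $N$, \eqref{eq:near} then gives a $T'\in\cN$ with
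\begin{equation}\label{eq:near2}
\dist\Big(\frac{T'U_y}{v(T')},\,W\Sigma\Big)\le R\big(N^{-N}+\sqrt d\,N^{1-D}\big)<N^{m+2-D}.
\end{equation}
We have used that $W\Sigma$ is a cone.

\emph{Step 3: the union bound.} For fixed $T'$ and $y$, the vector in \eqref{eq:near2} is standard Gaussian. The conclusions of Lemma~\ref{lem:sigma} are invariant under invertible linear maps, so they hold for $W\Sigma$. By Lemma~\ref{lem:tube} with $c=N-1$ and $b=b_N$, the event \eqref{eq:near2} has probability at most $N^{(C_3-D)(N-1)}$ once $D$ and $N$ are large. There are at most $e^NN^{C_2N}$ pairs $(T',y)$.

Given $A$, we can therefore choose $D$ so that, for all large $N$, the exceptional events of the three steps have total probability at most $N^{-2AC_2N}$. Outside them, no cell contains $N$ tied critical points of any $u_T$. Hence
\[
\bP(B'>t_N)\le N^{-2AC_2N},\qquad\text{where }t_N=N^{1+C_2N}.
\]
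For large $N$ we have $t_{N+1}\le N^{2C_2N}$. So $\bP(B'>t)\le t^{-A}$ whenever $t_N\le t<t_{N+1}$, which is the required tail bound. The last assertion follows because every $T\ne0$ lies in $\cT_R$ for some integer $R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:dichotomy}

Throughout this section $|\rho|<1$.

\begin{lemma}\label{lem:unique}
Almost surely there is exactly one SSE.
\end{lemma}

\begin{proof}
Condition on $u^1$, which fixes the compact metrizable set $\cG$. Then $(\sigma,y)\mapsto u_L(\sigma,y)$ is a Gaussian process on $\cG$ with continuous paths. Its increments between distinct points have positive variance, since the measures $\sigma\otimes\delta_y$ are distinct. Such a process almost surely has a unique maximizer \cite[Lemma~2.6]{KP}.
\end{proof}

\begin{lemma}\label{lem:support}
Almost surely the optimal commitment is finitely supported.
\end{lemma}

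\begin{proof}
Let $(\sigma,y_0)$ be the SSE, and let $Q'$ be a cube containing $S_F$ in its interior. In $E=\bR\times C^2(Q')$ consider the convex sets
\begin{align*}
\cA&=\big\{\big(u_L(\sigma'-\sigma,y_0),\ u_F(\sigma'-\sigma,\cdot)\big):\sigma'\in\Delta(S_L)\big\},\\
\cB&=\big\{(t,\psi):t>0,\ \nabla\psi(y_0)=0,\ \nabla^2\psi\text{ is negative definite on }Q'\big\}.
\end{align*}
They are disjoint. A common point would give a $\sigma'$ to which $y_0$ is a best response and which pays the leader more. Also $0\in\cA$, and $0$ is in the closure of $\cB$.

We claim that some nonzero continuous linear functional on $E$ is nonpositive on $\cA$. The set $\cB$ is nonempty and open in the closed subspace $E_0=\{\nabla\psi(y_0)=0\}$, which has codimension $m$. If $\cA$ does not span $E/E_0$, some nonzero continuous functional vanishes on $\cA$. Otherwise $\cB-\cA$ has an interior point and does not contain $0$. The Hahn--Banach theorem then gives a nonzero continuous functional that is nonnegative on $\cB-\cA$, and hence nonpositive on $\cA$.

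Write this functional as $(\lambda,T_F)$, and put
\[
\Lambda(s)=\lambda u_L(s,y_0)+T_F\big(u_F(s,\cdot)\big).
\]
Then $\int\Lambda\,d\sigma'\le\int\Lambda\,d\sigma$ for all $\sigma'$, so $\sigma$ is concentrated on the maximizers of $\Lambda$ in $S_L$. Since $|\rho|<1$, we have $\Lambda(s)=T(u(s,\cdot))$ for a nonzero functional $T$ on $C^2(Q';\bR^2)$. Apply Proposition~\ref{prop:core} with the two variables exchanged. It holds for all $T\neq0$ simultaneously, so it does not matter that $T$ depends on the game.
\end{proof}

The remaining arguments are finite-dimensional. We use a standard Gaussian form of Sard's theorem (compare \cite[Chapter~6]{AW}).

\begin{lemma}\label{lem:sard}
Let $\Phi$ be a smooth centred Gaussian field from an open subset of $\bR^p$ to $\bR^{p'}$, with $\Phi(z)$ nondegenerate for each $z$. Almost surely $d\Phi$ is onto at every zero of $\Phi$. In particular, if $p'>p$, there are almost surely no zeros.
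\end{lemma}

\begin{proof}
Fix $z_0$. By regression, $\Phi(z)=M(z)\Phi(z_0)+\Psi(z)$, where $M$ is smooth and deterministic, $M(z_0)=\Id$, and $\Psi$ is independent of $\Phi(z_0)$. Near $z_0$, the zeros of $\Phi$ are the solutions of $-M^{-1}\Psi=\Phi(z_0)$. By Sard's theorem and independence, $\Phi(z_0)$ is almost surely a regular value of $-M^{-1}\Psi$. Countably many such neighbourhoods cover the domain.
\end{proof}

\subsection{The equations at the optimum}

By Lemma~\ref{lem:support} and Theorem~\ref{thm:finite}, the SSE $(\sigma,y_0)$ has
\[
\sigma=\sum_{i=1}^rw_i\delta_{s_i},\qquad BR(\sigma)=\{y_0,\dots,y_{k-1}\}.
\]
Let the atoms vary in their open faces while remaining distinct, and let the weights vary while remaining positive with sum $1$. This gives a family $\sigma_x$, with $x$ in an open subset of $\bR^e$ and $e\le r(d_L+1)-1$. The distributions $\sigma_x,\partial_{x_1}\sigma_x,\dots,\partial_{x_e}\sigma_x$ are linearly independent. Put
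\[
F(x,y)=u_L(\sigma_x,y),\qquad f(x,y)=u_F(\sigma_x,y).
\]
Likewise, let the $y_l$ vary in their open faces while remaining distinct. Write $\nabla_l$ for the gradient along the face of $y_l$.

Near $y_0$, use coordinates $(\eta,\zeta)$ on $S_F$. Here $\eta\in\bR^a$ runs along the face of $y_0$, and $\zeta\ge0$ lists the inward coordinates. Let $H=\partial_\eta^2f$. At the SSE, $H$ is negative semidefinite and $\partial_\zeta f\le0$. Let $I$ be the set of indices with $\partial_{\zeta_i}f=0$, and let $\kappa=\dim\ker H$. After permuting coordinates, $\ker H$ is spanned by the columns of a matrix $V=\binom{\Id_\kappa}{Z}$. The SSE then gives a solution $(x,y_0,\dots,y_{k-1},Z)$ of the system
\begin{gather}
G:=\Big(\nabla_0f(x,y_0),\ \big(\partial_{\zeta_i}f(x,y_0)\big)_{i\in I},\ V^\top H(x,y_0)V,\ \big(f(x,y_l)-f(x,y_0)\big)_{l\ge1}\Big)=0,\label{eq:G}\\
\nabla_lf(x,y_l)=0\quad(l\ge1),\qquad\text{the last $a-\kappa$ rows of $H(x,y_0)V$ vanish.}\label{eq:aux}
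\end{gather}
The third entry of $G$ takes values in the symmetric $\kappa\times\kappa$ matrices. The number of equations in \eqref{eq:aux} equals the number of coordinates in $(y_1,\dots,y_{k-1},Z)$. There are only countably many choices of $r$, $k$, the faces, $I$, $\kappa$ and the permutation. We may therefore treat these as fixed when applying Lemma~\ref{lem:sard}.

For any values of the unknowns, the left sides of \eqref{eq:G} and \eqref{eq:aux} are linearly independent functionals of $u_F$. Indeed, derivatives at distinct points can be prescribed freely. Moreover, $V^\top HV$ and the last rows of $HV$ are different blocks of the form $H$, in the basis consisting of the columns of $V$ and the last $a-\kappa$ unit vectors. By (N) and Lemma~\ref{lem:sard}, the system almost surely has a surjective differential at every solution.

At a solution we have $HV=0$ and $\nabla_lf=0$, so the derivatives of $G$ with respect to $Z$ and $y_1,\dots,y_{k-1}$ vanish. Writing $z=(x,y_0)\in\bR^{e+a}$, we conclude that
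\begin{equation}\label{eq:onto}
d_zG\text{ is onto.}
\end{equation}
In particular $a+k-1\le e+a$. This gives $k\le r(d_L+1)$, the second inequality in \eqref{eq:counts}.

\begin{lemma}\label{lem:curve}
At the SSE, suppose that $d_zG\,\dot z=(0,-\mathbf 1,-\Id_\kappa,-\mathbf 1)$. Then there is a smooth curve $z(t)=(x(t),y(t))$, starting at the SSE with velocity $\dot z$, such that $BR(\sigma_{x(t)})=\{y(t)\}$ for all small $t>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:onto} and the implicit function theorem, there is a curve with this velocity along which $\nabla_0f=0$. Suppose that there are $t_j\downarrow0$ and $y^j\ne y(t_j)$ in $S_F$ with $f(x(t_j),y^j)\ge f(z(t_j))$. Along a subsequence, $y^j$ converges to some best response $y_l$.

If $l\ge1$, put $D_j(t)=f(x(t),y^j)-f(z(t))$. Then $D_j(0)\le0\le D_j(t_j)$. But $D_j'\to-1$ uniformly on $[0,t_j]$, which is a contradiction.

If $l=0$, write $y(t)=(\eta(t),0)$ and $y^j=(\eta(t_j)+v_j,\zeta_j)$. Put $n_j=|v_j|^2+|\zeta_j|_1>0$ and
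\[
D_j(t)=\frac{f\big(x(t),\eta(t)+v_j,\zeta_j\big)-f\big(x(t),\eta(t),0\big)}{n_j}.
\]
Again $D_j(0)\le0\le D_j(t_j)$. Since $\nabla_0f=0$ along the curve, the numerator equals
\[
\int_0^1(1-\tau)\,v_j^\top H\big(x(t),\eta(t)+\tau v_j,0\big)v_j\,d\tau+\int_0^1\zeta_j\cdot\partial_\zeta f\big(x(t),\eta(t)+v_j,\tau\zeta_j\big)\,d\tau .
\]
Pass to a subsequence on which $(v_j/\sqrt{n_j},\ \zeta_j/n_j)\to(\theta,\omega)$, so that $\omega\ge0$ and $|\theta|^2+|\omega|_1=1$. Then $D_j$ converges in $C^1$, near $t=0$, to
\[
D(t)=\tfrac12\theta^\top H(z(t))\theta+\omega\cdot\partial_\zeta f(z(t)).
\]
Hence $D(0)\ge0$ and, by the mean value theorem, $D'(0)\ge0$. Both terms of $D(0)$ are nonpositive, so both vanish. Thus $\theta=Vc$ for some $c$, and $\omega$ is supported on $I$. But then $D'(0)=-\frac12|c|^2-|\omega|_1<0$, which is again a contradiction.
\end{proof}

By \eqref{eq:onto}, the vectors $\dot z$ in Lemma~\ref{lem:curve} form a nonempty affine space parallel to $\ker d_zG$. Letting $t\downarrow0$ along one of the curves gives $\cL=\cH$. Optimality gives $d_zF\,\dot z\le0$ on the whole affine space, so $d_zF$ vanishes on $\ker d_zG$. There is therefore a multiplier $\mu$ with
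\begin{equation}\label{eq:mult}
d_zF+\mu\cdot d_zG=0 .
\end{equation}

\subsection{Counting the atoms}

\begin{lemma}\label{lem:quadratic}
Almost surely, at the SSE there is $c>0$ such that, for each $l$,
\[
u_F(\sigma,y)\le u_F(\sigma,y_l)-c\,|y-y_l|^2\qquad\text{for all }y\in S_F\text{ near }y_l .
\]
\end{lemma}

\begin{proof}
The system \eqref{eq:G}, \eqref{eq:aux}, \eqref{eq:mult} has exactly as many equations as unknowns $(x,y_0,\dots,y_{k-1},Z,\mu)$. Only \eqref{eq:mult} involves $u_L$, and the components of $d_zF$ are linearly independent functionals of $u_L$. Suppose that we add equations on $u_F$ which are linearly independent of each other and of \eqref{eq:G} and \eqref{eq:aux}, and which outnumber the new unknowns. By (N) and Lemma~\ref{lem:sard}, the enlarged system almost surely has no solution. We use this twice.

First suppose that $\kappa\ge1$, and let $v$ be the first column of $V$. The function $t\mapsto f(x,y_0+tv)$ has a local maximum at $0$, and its second derivative vanishes there. So its third derivative also vanishes. This is one more independent equation, with no new unknown. Hence almost surely $\kappa=0$, and then \eqref{eq:G} and \eqref{eq:aux} involve no second derivatives.

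Next let $M$ be the full Hessian of $u_F(\sigma,\cdot)$ at some $y_l$. Suppose that a principal submatrix $M_{PP}$ has a null vector $v$. Normalize one coordinate of $v$ to be $1$. Then $M_{PP}v=0$ adds $|P|$ independent equations and $|P|-1$ unknowns. Hence almost surely every principal submatrix of $M$ is invertible.

Suppose now that the lemma fails at $y_l$. Then there are points $y^j\to y_l$ of $S_F\setminus\{y_l\}$ with
\[
u_F(\sigma,y^j)-u_F(\sigma,y_l)=o(|y^j-y_l|^2),\qquad\frac{y^j-y_l}{|y^j-y_l|}\to v .
\]
Let $g$ be the gradient of $u_F(\sigma,\cdot)$ at $y_l$, and let $P$ be the support of $v$. Since $y_l$ is a maximizer on its box, $g_i\,(y^j-y_l)_i\le0$ for every $i$. Taylor's formula then gives $g_i=0$ for $i\in P$, and $v^\top Mv\ge0$. Every $v'$ that is supported on $P$ and close to $v$ points into the box and has $g\cdot v'=0$, so $v'^\top Mv'\le0$. Thus $v$ is a local maximizer of the quadratic form $M_{PP}$. This forces $M_{PP}v=0$, a contradiction.
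\end{proof}

We can now finish the proof of Theorem~\ref{thm:dichotomy}. Suppose that $r>k(d_F+1)$. For $h\in\bR^r$ put $\psi=\sum_ih_iu_F(s_i,\cdot)$, and impose the following conditions:
\begin{itemize}
\item $\sum_ih_i=0$;
\item $\psi$ takes the same value at $y_0,\dots,y_{k-1}$;
\item at each $y_l$, the gradient of $\psi$ along the box containing $y_l$ vanishes.
\end{itemize}
These are at most $1+(k-1)+kd_F<r$ linear conditions, so there is a solution $h\neq0$. By Lemma~\ref{lem:quadratic} and compactness, $y_0$ maximizes $u_F(\sigma,\cdot)\pm t\psi$ on $S_F$ for small $t>0$. So $y_0$ is a best response to both probability measures $\sigma\pm t\sum_ih_i\delta_{s_i}$. The two resulting leader payoffs average to $\cH$, so both measures are optimal. This contradicts Lemma~\ref{lem:unique}, and \eqref{eq:counts} is proved.

Finally, Lemma~\ref{lem:unique} gives $u_L(\sigma,y_l)<u_L(\sigma,y_0)$ for every $l\ge1$. So the SSE is stable exactly when $k=1$, and in that case $r\le d_F+1$.\qed

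\section{Counterexamples to prevalence: proof of Theorem~\ref{thm:counter}}

We choose a zero-sum game that dominates the noise at every frequency. Let $p_j$ and $\pi_0$ be as in Example~\ref{eg:many}. A smooth function $e$ on $[-1,1]^2$ has an expansion
\[
e(s,y)=\sum_{i,j\ge0}e^{ij}p_i(s)p_j(y),
\]
which is the Fourier series of $e(\cos\theta,\cos\theta')$. Its coefficients satisfy $|e^{ij}|\le C_q\|e\|_{C^q}(1+i+j)^{-q}$ for every $q$.

The space $C^\infty([-1,1]^2)^2$ is Polish, so $(e_L,e_F)$ lies in some compact set $\cC$ with probability at least $1-\varepsilon$. The numbers $c_{ij}=\sup_{\cC}(|e_L^{ij}|+|e_F^{ij}|)$ decay faster than any power of $1+i+j$. Define
\[
\beta_j=20j^2\Big(2^{-j}+\sum_{i\ge0}(c_{ij}+c_{ji})\Big),\qquad b(s,y)=\sum_{j\ge1}\beta_jp_j(s)p_j(y).
\]
The $\beta_j$ also decay faster than any power, and the $q$th derivative of $p_j$ is bounded by $j^{2q}$ on $[-1,1]$. So $b$ is smooth. Moreover,
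\begin{equation}\label{eq:small}
\sum_{j\ge1}\sum_{i\ge0}\frac{c_{ij}+c_{ji}}{\beta_j}\le\frac1{10}.
\end{equation}
Multiplying $b$ by $t\ge1$ preserves \eqref{eq:small}, so we take $t=1$. Fix $(e_L,e_F)\in\cC$, and put $u_L=e_L-b$ and $u_F=e_F+b$.

\emph{Exactly one commitment makes the follower indifferent between all actions.} Write $x_i=\int p_i\,d\sigma$, so that $x_0=1$ and $|x_i|\le1$. The function $u_F(\sigma,\cdot)$ is constant if and only if
\[
x_j=-\frac1{\beta_j}\sum_{i\ge0}e_F^{ij}x_i\qquad(j\ge1).
\]
By \eqref{eq:small}, the right side is a contraction of the unit ball of $\ell^\infty$, and its fixed point has $\sum_{j\ge1}|x_j|\le\frac1{10}$. The measure
\[
\sigma^*=\Big(1+2\sum_{j\ge1}x_jp_j\Big)\pi_0
\]
is a probability measure with these moments, and its density with respect to $\pi_0$ is at least $\frac45$. Moments determine a measure on $[-1,1]$, so $\sigma^*$ is the only such commitment.

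\emph{This commitment is the only optimal way to induce any given reply.} Fix $y_0$, and put $e=e_L+e_F=u_L+u_F$. We look for a probability measure $\lambda$ on $S_F$, with moments $z_j=\int p_j\,d\lambda$, such that $e(s,y_0)-\int u_F(s,y)\,d\lambda(y)$ is a constant $c(y_0)$ independent of $s$. This means that
\[
z_i=\frac1{\beta_i}\sum_{j\ge0}\big(e^{ij}p_j(y_0)-e_F^{ij}z_j\big)\qquad(i\ge1).
\]
The same contraction argument gives a solution with $\sum_{i\ge1}|z_i|\le\frac15$. It corresponds to a measure $\lambda$ whose density with respect to $\pi_0$ is at least $\frac35$. For every $\sigma$ we now have
\[
u_L(\sigma,y_0)=c(y_0)-\int\big(u_F(\sigma,y_0)-u_F(\sigma,y)\big)\,d\lambda(y).
\]
If $y_0\in BR(\sigma)$, the integrand is continuous and nonnegative. Hence $u_L(\sigma,y_0)\le c(y_0)$, with equality exactly when $u_F(\sigma,\cdot)$ is constant, that is, when $\sigma=\sigma^*$. Since $BR(\sigma^*)=S_F$, every SSE uses $\sigma^*$.\qed

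\section{Conclusion}

In Gaussian games with admissible product kernels, a continuum of actions does not give the leader a continuum of ties. Every mixed strategy has boundedly many best responses, and so every Nash equilibrium is finitely supported. For $|\rho|<1$ the optimal commitment is finitely supported as well. The dichotomy of \cite{BWN} then persists, with ``pure'' replaced by ``at most $d_F+1$ atoms''. Each dimension of the follower's action allows one more atom without a tie, and any randomization beyond that relies on favourable tie-breaking.

Theorem~\ref{thm:counter} shows that finite support is a property of the probability model and not of smoothness alone. Our proof uses derivatives of all orders, so it does not cover kernels of finite smoothness, such as the Mat\'ern family. We do not know whether the optimal commitment is almost surely finitely supported in that case.

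\begin{thebibliography}{99}

\bibitem{AL} M. Ancona and T. Letendre, Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields, arXiv preprint (2023).

\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley (2009).

\bibitem{BL} S. Basu and A. Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, \emph{Math. Ann.} 387 (2023).

\bibitem{Bogachev} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society (1998).

\bibitem{BWN} K. Bulinski, L. White and H. Nguyen, Pure or unstable: a generic dichotomy for strong Stackelberg commitments, arXiv:2606.17415 (2026).

\bibitem{CS} V. Conitzer and T. Sandholm, Computing the optimal strategy to commit to, \emph{Proc. 7th ACM Conference on Electronic Commerce} (2006).

\bibitem{DGJ} S. Dempe, H. G\"unzel and H. Th. Jongen, On reducibility in bilevel problems, \emph{SIAM J. Optim.} 20 (2009).

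\bibitem{DKS} M. Dresher, S. Karlin and L. S. Shapley, Polynomial games, \emph{Contributions to the Theory of Games I}, Princeton University Press (1950).

\bibitem{GS} L. Gass and M. Stecconi, The number of critical points of a Gaussian field: finiteness of moments, \emph{Probab. Theory Related Fields} 190 (2024).

\bibitem{GG} I. Glicksberg and O. Gross, Notes on games over the square, \emph{Contributions to the Theory of Games II}, Princeton University Press (1953).

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem{JS} H. Th. Jongen and V. Shikhman, Bilevel optimization: on the structure of the feasible set, \emph{Math. Program.} 136 (2012).

\bibitem{Karlin} S. Karlin, On games described by bell shaped kernels, \emph{Contributions to the Theory of Games III}, Princeton University Press (1957).

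\bibitem{Kergin} P. Kergin, A natural interpolation of $C^K$ functions, \emph{J. Approx. Theory} 29 (1980).

\bibitem{KP} J. Kim and D. Pollard, Cube root asymptotics, \emph{Ann. Statist.} 18 (1990).

\bibitem{KCBK} N. Krever, J. \v{C}ern\'y, M. Blanchard and C. Kroer, GUARD: constructing realistic two-player matrix and security games for benchmarking game-theoretic algorithms, arXiv:2505.14547 (2025).

\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv preprint (2024).

\bibitem{MM} C. A. Micchelli and P. Milman, A formula for Kergin interpolation in $\bR^k$, \emph{J. Approx. Theory} 29 (1980).

\bibitem{Milnor} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} 15 (1964).

\bibitem{Mirrlees} J. A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, \emph{Rev. Econom. Stud.} 66 (1999).

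\bibitem{PBH} V. Picheny, M. Binois and A. Habbal, A Bayesian optimization approach to find Nash equilibria, \emph{J. Global Optim.} 73 (2019).

\bibitem{SOP} N. D. Stein, A. Ozdaglar and P. A. Parrilo, Separable and low-rank continuous games, \emph{Internat. J. Game Theory} 37 (2008).

\bibitem{SZ} B. von Stengel and S. Zamir, Leadership games with convex strategy sets, \emph{Games Econom. Behav.} 69 (2010).

\bibitem{WC} G. Wang and L. Chizat, An exponentially converging particle method for the mixed Nash equilibrium of continuous games, arXiv preprint (2022).

\bibitem{WNN} L. White, D. Nguyen and H. Nguyen, Satisfaction and regret in Stackelberg games, arXiv preprint (2024).

\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer (2004).

\end{thebibliography}

\end{document}
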